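# Optimal Ranking on Graphs by Parametric Minimum Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a similarity graph and the labels of $m$ random vertices, a ranking algorithm must order the vertices so that higher labels come first. We determine, for every weighted graph, directed or not, the best distribution-free error guarantee that is concave in the cut weight of a two-valued labeling. Up to universal constants, it is the least concave majorant of the *square* of the optimal classification error. It is attained by a polynomial-time algorithm with no parameters, which ranks vertices in the order in which they enter a parametric minimum cut. The algorithm pays only $(\ln(1/\delta)/m)^2$ for confidence $1-\delta$. This is optimal, and it requires transduction: an algorithm that does not know the population to be ranked must in general pay $\ln(1/\delta)/m$. The results hold for any nonnegative submodular function in place of the cut. On undirected graphs the rate can be read from a Gomory–Hu tree. We also give extensions to noisy and real-valued labels.

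## 1 Introduction

Learning a scoring function that places preferred objects ahead of others is by now a standard problem of learning theory (Freund et al, 2003; Agarwal et al, 2005; Clémençon et al, 2008). Agarwal (2008) formulated a transductive version, in which the objects are the vertices of a weighted and possibly directed graph and labels are revealed on $m$ random vertices. That paper minimizes a hinge ranking loss plus a Laplacian regularizer. It bounds the ranking error by a training error plus a term of order $\sqrt{\ln(1/\delta)/m}$, whose coefficient is controlled, on undirected graphs, by the diameter, degrees and weights. Its experiments suggest that an algorithm gains from knowing which objects it will have to rank. This leaves three questions: how small an error a given graph permits, whether an efficient algorithm attains that error, and whether the gain from transduction can be proved.

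We answer these questions in the distribution-free model, where the graph is fixed and the distribution on its vertices is arbitrary. Suppose the labels take two values and the positive vertices have cut weight $k$. Let $d_m(k)$ be the VC dimension, capped at $m$, of the sets of cut weight at most $k$. The optimal classification error has order $(d_m(k)+\ln(1/\delta))/m$. Let $\Delta_m$ be the least concave majorant of $d_m^2$. We show that ranking by parametric minimum cuts has error at most a universal constant times

$$\frac{\Delta_m(k)+\ln^2(e/\delta)}{m^2} \tag{1}$$

with probability $1-\delta$. Outside degenerate cases, no algorithm on any graph has a better guarantee that is concave in $k$. On undirected graphs the concavity condition can be dropped once $k$ is at least four times the largest weighted degree. Finally, an algorithm that knows the graph but not the population can be forced to have error of order $\ln(1/\delta)/m$. On large connected graphs of bounded degree, this gives a quadratic separation between transduction and induction. For classification, by contrast, the two have the same minimax rate (Tolstikhin and Lopez-Paz, 2016).

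Minimum cuts were introduced as classifiers by Blum and Chawla (2001). Classification bounds in terms of cut size were given by Blum et al (2004), who use the VC estimates of Kleinberg et al (2004), and by Hanneke (2006). Cesa-Bianchi et al (2013) obtain online mistake bounds that are optimal up to logarithmic factors. Saha et al (2018) bound the number of pairwise preferences needed by kernel methods to rank a graph. The idea of ranking by entry into a parametric cut appears in Hochbaum and Nitayanont (2025), who use it, with degrees as vertex weights, for learning from positive and unlabeled data. Our contribution is the proof that such a ranking is statistically optimal. The proof traps the errors of the algorithm inside two sets that shrink as the sample grows. We analyze these sets with ideas developed for the closure algorithm (Darnstädt, 2015; Hanneke, 2016) and a martingale argument of Aden-Ali et al (2023).

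Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 proves (1), the lower bounds, and an explicit formula for undirected graphs. Section 5 treats noisy and real-valued labels, and Section 6 discusses the scope of the results.

## 2 Preliminaries

Let $G=(V,E,w)$ be a directed graph on $V=\{1,\dots,n\}$ with nonnegative weights. The *cost* of $A\subseteq V$ is its cut weight,

$$F(A)=\sum_{(i,j)\in E:\ i\in A,\ j\notin A}w(i,j).$$

An undirected edge is treated as a pair of opposite arcs. Except where we specialize to undirected graphs, we use only that $F$ is nonnegative and *submodular*:

$$F(A\cap A')+F(A\cup A')\le F(A)+F(A').$$

The results therefore also cover hypergraph cuts. They cover $F(A)=\mathbf 1_A^T\mathbf L\mathbf 1_A$ as well, for any positive semi-definite $\mathbf L$ with nonpositive off-diagonal entries. This includes the unnormalized, normalized and directed Laplacians used by Agarwal (2008).

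The objects to be ranked are described by a probability distribution $\mu$ on $V$, the *population*. Each vertex has a label $y_i\in[0,M]$. The ranking error of $f:V\to\mathbb R$ is

$$R(f)=\sum_{i,j\in V}\mu_i\mu_j\,|y_i-y_j|\Big(\mathbf I_{\{(y_i-y_j)(f_i-f_j)<0\}}+\tfrac12\mathbf I_{\{f_i=f_j\}}\Big).$$

For uniform $\mu$ this is $1-1/n$ times the error $R_V(f)$ of Agarwal (2008). The training set $S$ is the set of vertices obtained in $m$ independent draws from $\mu$. A *transductive* algorithm receives $F$, $\mu$ and the labeled draws. An *inductive* algorithm receives only $F$ and the labeled draws. Thus both know the similarities, but only the first knows the population. Our lower bounds allow randomized algorithms.

Until Section 5.2 the labels are $y=\mathbf 1_Y$ for an arbitrary $Y\subseteq V$. In this case $R(f)=2\mu(Y)(1-\mu(Y))(1-\mathrm{AUC}(f))$.

We say that $T\subseteq V$ is *shattered at cost $t$* if every subset of $T$ equals $A\cap T$ for some $A$ with $F(A)\le t$. Let $d_m(t)$ be the largest size, not exceeding $m$, of such a set, and let $d_m(t)=0$ if there is none.

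**Definition 1 (Ranking complexity)** *A pair $a,b\ge0$ is* admissible for $m$ *if $d_m(t)^2\le a+bt$ for all $t\ge0$. The ranking complexity at cost $k$ is*

$$\Delta_m(k)=\inf\{a+bk:\ (a,b)\text{ is admissible for }m\}.$$

A nonnegative concave function on $[0,\infty)$ is nondecreasing, and $d_m$ is a bounded right-continuous step function. It follows that $\Delta_m$ is the least concave majorant of $d_m^2$.

## 3 Basic Algorithm

For $\alpha\in\mathbb R$, write $F_\alpha(A)=F(A)-\alpha\mu(A)$. We need the following standard comparison principle (Topkis, 1978).

**Lemma 1** *For $P\subseteq Q\subseteq V$, the function $F_\alpha$ has a least minimizer $A(\alpha;P,Q)$ among the sets $A$ with $P\subseteq A\subseteq Q$. This set is nondecreasing in each of $\alpha$, $P$ and $Q$.*

**Proof** Let $\alpha\le\alpha'$, $P\subseteq P'$ and $Q\subseteq Q'$, and let $A$ and $A'$ be minimizers for the two triples. Then $A\cap A'$ is feasible for the first triple and $A\cup A'$ for the second, and

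$$F_\alpha(A\cap A')-F_\alpha(A)\le F_\alpha(A')-F_\alpha(A\cup A')\le F_{\alpha'}(A')-F_{\alpha'}(A\cup A')\le0.$$

So $A\cap A'$ is a minimizer for the first triple. Equal triples give the existence of a least minimizer, and the general case gives monotonicity. □

The algorithm minimizes $F_\alpha$, for every $\alpha$, over the sets that agree with the observed labels. It ranks each vertex by the time at which it enters the minimizer:

$$A_\alpha=A\big(\alpha;\ S\cap Y,\ V\setminus(S\setminus Y)\big),\qquad \tau_i=\inf\{\alpha:i\in A_\alpha\},\qquad f_S(i)=-\arctan\tau_i. \tag{2}$$

Here $\tau_i\in[-\infty,\infty]$. The set $A_0$ is the minimum cut classifier. Raising $\alpha$ adds the vertices that give the most population mass per unit of cost, and lowering $\alpha$ removes vertices on the same principle. This is the only use of $\mu$.

The sets $A_\alpha$ form a chain with at most $n+1$ members. For a cut function, the chain is found by one parametric maximum flow computation for each sign of $\alpha$ (Gallo et al, 1989). For general $F$, it is found by $O(n)$ submodular minimizations (see Fujishige, 1980).

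## 4 Generalization Bounds

We prove the upper bound in Section 4.1 and the matching lower bound in Section 4.2. Section 4.3 evaluates the rate on undirected graphs, and Section 4.4 shows that inductive algorithms cannot attain it.

### 4.1 Upper Bound

**Theorem 1** *There is a universal constant $C$ with the following property. For every nonnegative submodular $F$, every $\mu$ and $Y$, every $m\ge1$ and every $0<\delta<1$, the ranking (2) satisfies, with probability at least $1-\delta$,*

$$R(f_S)\le C\,\frac{\Delta_m(F(Y))+\ln^2(e/\delta)}{m^2}.$$

*For uniform $\mu$, the same bound holds when $S$ is drawn without replacement.*

The only probabilistic tool is the next lemma. It is a version, for monotone rules, of Aden-Ali et al (2023, main theorem), and is proved in Appendix A.

**Lemma 2** *Let $e(T,i)\in[0,1]$ be defined for $T\subseteq V$ and $i\in V$. Suppose that $e$ is nonincreasing in $T$, that $e(T,i)=0$ for $i\in T$, and that $\sum_{i\in T}e(T\setminus\{i\},i)\le W$ whenever $|T|\le m$. Then for each $u>0$, with probability at least $1-e^{-u}$,*

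$$\sum_i\mu_i\,e(S,i)\le\frac{8(W+u)}m.$$

Fix $Y$ and write $k=F(Y)$. Fix an admissible pair $(a,b)$ with $b>0$ and

$$D:=a+bk\le\Delta_m(k)+1.$$

The error set of $A_\alpha$ need not shrink as labels are added. We therefore compare it with the errors made when one of the two classes is revealed in full. For $T\subseteq V$, let

$$B^-_\alpha(T)=Y\setminus A(\alpha;\,T\cap Y,\,Y),\qquad B^+_\alpha(T)=A\big(\alpha;\,Y,\,V\setminus(T\setminus Y)\big)\setminus Y.$$

Both sets are disjoint from $T$. By Lemma 1, both are nonincreasing in $T$, and

$$Y\setminus A_\alpha\subseteq B^-_\alpha(S),\qquad A_\alpha\setminus Y\subseteq B^+_\alpha(S). \tag{3}$$

In the next two lemmas, $\alpha$ is fixed and $B$ stands for either $B_\alpha^-$ or $B_\alpha^+$.

**Lemma 3** *Let $S_0,T\subseteq V$ with $|T|\le m$, and let $T^*=\{i\in T: i\in B(S_0\cup(T\setminus\{i\}))\}$. Then*

$$|T^*|\le d_m\big(k+|\alpha|\,\mu(B(S_0))\big).$$

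**Proof** For $J\subseteq T^*$, put $B_J=B(S_0\cup(T\setminus J))$. This set contains $J$ by monotonicity, and it is disjoint from $T\setminus J$. Hence $B_J\cap T^*=J$, and the sets $Y\triangle B_J$ shatter $T^*$. Each $Y\triangle B_J$ minimizes $F_\alpha$ over a family that contains $Y$. Therefore

$$F(Y\triangle B_J)\le k+|\alpha|\,\mu(B_J)\le k+|\alpha|\,\mu(B(S_0)). \qquad\square$$

The bound of Lemma 3 improves as $B(S_0)$ shrinks. We exploit this by halving the sample repeatedly.

**Lemma 4** *Let $S_s$ be the set of the first $s$ draws, where $1\le s\le m$. For each $u>0$, with probability at least $1-e^{-u}$,*

$$\mu(B(S_s))\le\beta(s,u):=\frac{32(\sqrt D+u+1)}s+\frac{2304\,b|\alpha|}{s^2}.$$

**Proof** We use induction on $s$. The case $s=1$ is trivial. For $s\ge2$, let $s_0=\lfloor s/2\rfloor\ge s/3$ and $\beta_0=\mu(B(S_{s_0}))$. By induction, with probability at least $1-e^{-u-1}$,

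$$\beta_0\le\beta(s_0,u+1)\le9\beta(s,u).$$

Condition on the first $s_0$ draws, and apply Lemma 2 to the remaining $s-s_0\ge s/2$ draws with $e(T,i)=\mathbf I_{\{i\in B(S_{s_0}\cup T)\}}$. By Lemma 3 and admissibility, we may take $W=\sqrt{D+b|\alpha|\beta_0}$. So, with probability at least $1-e^{-u-1}$,

$$\begin{aligned}\mu(B(S_s))&\le\frac{16(\sqrt D+u+1)}s+\frac{16\sqrt{b|\alpha|\beta_0}}s\\&\le\frac{16(\sqrt D+u+1)}s+\frac{1152\,b|\alpha|}{s^2}+\frac{\beta_0}{18}\;=\;\frac{\beta(s,u)}2+\frac{\beta_0}{18}.\end{aligned}$$

The second step is the inequality of arithmetic and geometric means. Both events hold with probability at least $1-2e^{-u-1}\ge1-e^{-u}$, and together they give the claim. □

The last ingredient is deterministic. It says that misclassified vertices cannot, on average, have entry times far from zero. We write $x_+=\max(x,0)$ and set $0\cdot\infty=0$.

**Lemma 5** *For every $S$, we have $\sum_{i\in Y}\mu_i(\tau_i)_+\le k$ and $\sum_{j\notin Y}\mu_j(-\tau_j)_+\le k$.*

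**Proof** Let

$$g(\alpha)=k-\min_{S\cap Y\subseteq A\subseteq Y}\big[F(A)+\alpha\mu(Y\setminus A)\big].$$

This is a maximum of finitely many affine functions, and $g'(\alpha)=-\mu(B^-_\alpha(S))$ wherever the derivative exists. Taking $A=Y$ shows that $g\ge0$, and nonnegativity of $F$ gives $g(0)\le k$. By (3),

$$\sum_{i\in Y}\mu_i(\tau_i)_+=\int_0^\infty\mu(Y\setminus A_\alpha)\,d\alpha\le\int_0^\infty\mu(B^-_\alpha(S))\,d\alpha\le k.$$

For the second sum, apply the same argument to $k-\min[F(A)+\alpha\mu(A\setminus Y)]$, with the minimum taken over $Y\subseteq A\subseteq V\setminus(S\setminus Y)$. The derivative of this function is $-\mu(B^+_{-\alpha}(S))$. □

**Proof** [of Theorem 1] Let $u=\ln(e/\delta)$, and let $\alpha_r=rm/b$ for $r=1,2,\dots$. Apply Lemma 4, with $s=m$ and $u+r$ in place of $u$, to $B^+_{\alpha_r}$ and to $B^-_{-\alpha_r}$. The failure probabilities sum to at most $2\sum_{r\ge1}e^{-u-r}<\delta$. Outside these events,

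$$\mu(B^+_{\alpha_r}(S)),\ \mu(B^-_{-\alpha_r}(S))\ \le\ \frac{32(\sqrt D+u+1)+2336\,r}m\qquad\text{for all }r\ge1. \tag{4}$$

Given $\alpha\ge0$, take $r=\lfloor b\alpha/m\rfloor+1$, so that $\alpha<\alpha_r$. Then $\tau_j\le\alpha$ implies $j\in A_{\alpha_r}$, and $\tau_i\ge-\alpha$ implies $i\notin A_{-\alpha_r}$. With $h=32(\sqrt D+u+74)$, relations (3) and (4) give

$$\mu\{j\notin Y:\tau_j\le\alpha\},\ \ \mu\{i\in Y:\tau_i\ge-\alpha\}\ \le\ \frac hm+\frac{2336\,b\alpha}{m^2}\qquad\text{for all }\alpha\ge0. \tag{5}$$

A pair $i\in Y$, $j\notin Y$ incurs a loss only if $\tau_j\le\tau_i$. In that case $\tau_i\ge0$ or $\tau_j\le0$. By (5), the pairs of the first kind have total mass at most

$$\sum_{i\in Y:\ \tau_i\ge0}\mu_i\Big(\frac hm+\frac{2336\,b\,\tau_i}{m^2}\Big)\le\frac{h^2+2336\,bk}{m^2}.$$

The last step uses (5) at $\alpha=0$ together with Lemma 5. The pairs of the second kind obey the same bound, by summing over $j$ and taking $\alpha=-\tau_j$. Each pair appears twice in $R$, so

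$$R(f_S)\le\frac{4(h^2+2336\,D)}{m^2}.$$

This is the claimed bound, since $D\le\Delta_m(k)+1$ and $u\ge1$.

Finally, a uniformly random $m$-subset of $V$ can be coupled so that it contains $m$ independent uniform draws. Event (4) is preserved when $S$ grows, and the rest of the argument is deterministic. This proves the statement for sampling without replacement. □

At $\alpha=0$, Lemmas 2 and 3 and relation (3) also give a result about classification.

**Corollary 1** *With probability at least $1-\delta$,*

$$\mu(A_0\triangle Y)\le\frac{16\big(d_m(F(Y))+\ln(2/\delta)\big)}m.$$

This matches the general lower bound of Ehrenfeucht et al (1989). The minimum cut classifier is therefore an optimal PAC learner on every graph, for all cut weights at once.

### 4.2 Matching Lower Bound

**Lemma 6** *Let $X\subseteq V$ have $r\le m$ elements, let $z\notin X$, and let $1\le\ell<r$. Suppose that for each $\ell$-subset $J\subseteq X$ there is a set $Y_J$ with $Y_J\cap(X\cup\{z\})=J$. Then there is a population on which, for uniformly random $J$ and $Y=Y_J$, every transductive algorithm has*

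$$\mathbf E[R]\ge\frac{\ell(r-\ell)}{16m^2}\qquad\text{and}\qquad\mathbf P\Big(R\ge\frac{\ell(r-\ell)}{32m^2}\Big)\ge\frac1{15}.$$

**Proof** Put mass $1/(2m)$ on each vertex of $X$ and the remaining mass on $z$. Let $R'$ be the part of $R$ due to pairs inside $X$. Then $R'\le\rho:=\ell(r-\ell)/(2m^2)$.

Both vertices of a given pair are unsampled with probability $(1-1/m)^m\ge1/4$, independently of $J$. Suppose they are unsampled and exactly one lies in $J$. Given the data, each is equally likely to be that one, so the pair contributes $1/(4m^2)$ in expectation. Exactly $\ell(r-\ell)$ pairs are split by $J$, and hence $\mathbf E[R']\ge\rho/8$. Since $R'\le\rho$, it follows that $\mathbf P(R'\ge\rho/16)\ge1/15$. □

We compare Theorem 1 with guarantees that are concave in the cost. These include every bound that is affine in $F(Y)$, and every bound obtained by optimizing such bounds over a regularization parameter.

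**Theorem 2** *Let $\psi:[0,\infty)\to[0,\infty)$ be concave, and fix $F$, $m$ and a transductive algorithm.*

*(a) If $\mathbf E[R]\le\psi(F(Y))$ for all $\mu$ and $Y$, then $\psi(k)\ge(\Delta_m(k)-4)/(192m^2)$ for all $k$.*

*(b) Let $e^{-m}\le\delta\le1/20$. If for all $\mu$ and $Y$ we have $R\le\psi(F(Y))$ with probability at least $1-\delta$, then whenever $d_m(k)\ge3$,*

$$\psi(k)\ge\frac{\Delta_m(k)+\ln^2(1/\delta)}{512\,m^2}.$$

**Proof** Suppose $d=d_m(t)\ge3$. Apply Lemma 6 to a set of $d$ vertices shattered at cost $t$, with $r=d-1$ and $\ell=\lfloor r/2\rfloor$. Then $\ell(r-\ell)\ge d(d-2)/4\ge d^2/12$. As $\psi$ is nondecreasing, we get $d^2\le192m^2\psi(t)$ in case (a) and $d^2\le384m^2\psi(t)$ in case (b). After adding 4 to the right side, these inequalities hold for every $t$. The right side is concave, so it also dominates $\Delta_m$. This proves (a), and in case (b) it gives

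$$\Delta_m(k)\le384m^2\psi(k)+4. \tag{6}$$

Now let $\{x_1,x_2,z\}$ be shattered at cost $k$. Choose $Y_1,Y_2$ of cost at most $k$ with $Y_i\cap\{x_1,x_2,z\}=\{x_i\}$. Put mass $p=\ln(1/\delta)/(8m)$ on each of $x_1,x_2$ and the rest on $z$. With probability $(1-2p)^m\ge e^{-4pm}=\sqrt\delta$, only $z$ is drawn, and then the two labelings give the same data. The losses of any ranking on the pair $\{x_1,x_2\}$ under $Y_1$ and $Y_2$ sum to $2p^2$. So for one of the two labelings, $R\ge p^2$ with probability at least $\sqrt\delta/2>\delta$. Hence $\ln^2(1/\delta)\le64m^2\psi(k)$. Combining this with (6) and $4\le\ln^2(1/\delta)$ proves (b). □

**Remark** The relation between ranking error and squared VC dimension depends on submodularity. Suppose $n>m$, and let $F$ be 0 on singletons and 1 elsewhere. Then $\Delta_m(0)=1$, but Lemma 6 with $\ell=1$ forces an error of order $1/m$ at cost 0.

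### 4.3 Undirected Graphs

Every undirected graph has a Gomory–Hu tree (Gomory and Hu, 1961). This is a weighted tree on $V$ with two properties. Deleting a tree edge splits $V$ along a cut of $G$ whose weight is that of the edge. Also, the minimum cut between two vertices equals the least weight on the tree path joining them.

Let $\lambda_1\le\dots\le\lambda_{n-1}$ be the tree weights, and let $\Lambda_j=\lambda_1+\dots+\lambda_j$. For $k>0$ and $m,n\ge2$, define

$$\Gamma_m(k)=\max_{1\le j<\min(m,n)}j^2\min\{1,\,k/\Lambda_j\}.$$

**Theorem 3** *Let $F$ be the cut function of an undirected graph. Then*

$$\Gamma_m(k)\le\Delta_m(k)\le1+15\,\Gamma_m(k).$$

*If $k\ge4\lambda_{n-1}$ and $\Gamma_m(k)>1$, then every transductive algorithm has $\mathbf E[R]\ge\Gamma_m(k)/(512m^2)$ for some $\mu$ and some $Y$ with $F(Y)\le k$.*

The proof is in Appendix B. Note that $\lambda_{n-1}$ is at most the largest weighted degree. Under the conditions of the second statement, Theorem 1 shows that the minimax expected error over $\{Y:F(Y)\le k\}$ is $\Theta(\Gamma_m(k)/m^2)$, with no concavity assumption.

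Since $\Lambda_j\ge j\lambda_1$, we have $\Gamma_m(k)\le mk/\lambda_1$. This gives a bound that involves neither the diameter nor the degrees.

**Corollary 2** *On a connected undirected graph, with probability at least $1-\delta$,*

$$R(f_S)\le C'\Big(\frac{F(Y)}{\lambda_1m}+\frac{\ln^2(e/\delta)}{m^2}\Big).$$

*Here $C'$ is universal, and the edge connectivity $\lambda_1$ is at least the smallest edge weight.*

**Remark** Every power of $m$ between $1/m$ and $1/m^2$ occurs. Suppose $\lambda_j=j^\gamma$ with $\gamma\ge0$, as on a path with these weights, and let $m\le n$ and $1\le k\le m^{1+\gamma}$. The classification rate is $k^{1/(1+\gamma)}/m$. The ranking rate $\Gamma_m(k)/m^2$ has order $k/m^{1+\gamma}$ for $\gamma\le1$. For $\gamma\ge1$ it is the square of the classification rate.

### 4.4 Transduction Versus Induction

**Theorem 4** *Suppose there is a set $X$ of $2m+1$ vertices such that each $x\in X$ has a set $Y_x$ with $F(Y_x)\le k$ and $Y_x\cap X=\{x\}$. Let $e^{-m}\le\delta\le1/20$. Then for every inductive algorithm there are $\mu$ and $Y$, with $F(Y)\le k$, such that with probability greater than $\delta$,*

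$$R\ge\frac{\ln(1/\delta)}{22\,m}.$$

**Proof** Let $p=\ln(1/\delta)/(4m)\le1/4$. Choose $x\in X$ uniformly and let $Y=Y_x$. Give mass $p$ to $x$ and mass $(1-p)/(2m)$ to each other vertex of $X$. The vertex $x$ is unsampled with probability $(1-p)^m\ge\sqrt\delta$. Condition on this event and on the draws. All observed labels are 0, and $x$ is uniform on the set of unsampled vertices of $X$, independently of the output $f$. Let $s\ge m+1$ be the size of that set.

For unsampled $v\in X$, let $c(v)$ count the other unsampled vertices of $X$ that $f$ ranks above $v$, with ties counted as one half. Then $0\le c\le s-1$, and the average of $c$ is $(s-1)/2$. So $c(x)\ge(s-1)/4\ge m/4$ with conditional probability at least $1/3$. In that case

$$R\ge2p\cdot\frac{1-p}{2m}\cdot\frac m4\ge\frac{3p}{16}\ge\frac{\ln(1/\delta)}{22\,m}.$$

This event has overall probability at least $\sqrt\delta/3>\delta$, so the same is true for some fixed $x$. □

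Consider any connected unweighted graph with maximum degree $q$ and more than $2m$ vertices. The singletons satisfy the hypothesis with $k=q$. Take $m\ge9$ and $\delta=e^{-\sqrt m}$. On labelings of cost at most $q$, algorithm (2) has error $O(q/m)$ with probability $1-\delta$, while no inductive algorithm can guarantee an error below $1/(22\sqrt m)$. The lower bound applies in particular to every kernel method whose kernel is computed from $G$ alone.

## 5 Extensions of Basic Algorithm

Section 5.1 gives an inductive algorithm with the optimal *expected* error. The advantage of transduction therefore lies only in the confidence term. The same algorithm handles noisy labels. Section 5.2 treats real-valued labels.

### 5.1 An Inductive Variant and Noisy Labels

List the sets that agree with the observed labels in order of increasing cost, breaking ties by $\sum_{i\in A}2^i$. Rank $i$ above $j$ if the first listed set that contains exactly one of them contains $i$. This is a lexicographic order, so it is induced by a ranking function $f_S^{\rm lex}$. Each comparison takes two submodular minimizations.

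**Theorem 5** *Let $a,b\ge0$ satisfy $|T|^2\le a+bt$ whenever a set $T$ of at most $m+2$ vertices in the support of $\mu$ is shattered at cost $t$. Let $U$ be the set obtained in $m+2$ independent draws, and let $k_U=\min\{F(A):A\cap U=Y\cap U\}$. Then*

$$\mathbf E[R(f_S^{\rm lex})]\le\frac{8\,(a+b\,\mathbf E[k_U])}{(m+1)(m+2)}.$$

*In particular, $\mathbf E[R(f_S^{\rm lex})]\le8\Delta_{m+2}(F(Y))/m^2$.*

**Proof** Call a pair of draws $i\in Y$, $j\notin Y$ *bad* if the algorithm, trained on the other $m$ draws, does not rank $i$ above $j$. By exchangeability, it suffices to show that there are at most $4D_U$ bad pairs, where $D_U=a+bk_U$.

For $Z'\subseteq U$, let $F_U(Z')=\min\{F(A):A\cap U=Z'\}$. This function is nonnegative and submodular. Put $Z=Y\cap U$ and $c_x=F_U(Z\triangle\{x\})-k_U$.

If $(i,j)$ is bad, the first listed set that separates them contains $j$. So neither vertex occurs among the other draws, and $F_U(Z\triangle\{i,j\})\le k_U$. Submodularity applied to $Z$ and $Z\triangle\{i,j\}$ then gives $c_i+c_j\le0$.

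If $J$ lies within one of the classes $Z$ and $U\setminus Z$, submodularity gives

$$F_U(Z\triangle J)\le k_U+\sum_{x\in J}c_x.$$

This has two consequences within each class. First, $\sum_x(-c_x)_+\le k_U$, since $F_U\ge0$. Second, for $t\ge0$, the $N$ vertices with $c_x\le t$ are shattered at cost $k_U+Nt$. Hence $N^2\le D_U+bNt$, and so $N\le\sqrt{D_U}+bt$.

Every bad pair consists of a vertex $x$ with $c_x\le0$ and a vertex $x'$ of the other class with $c_{x'}\le-c_x$. The number of bad pairs is therefore at most

$$\sum_{x:\ c_x\le0}\big(\sqrt{D_U}-b\,c_x\big)\le2(D_U+bk_U)\le4D_U. \qquad\square$$

A labeling may have a large cost and yet be close to a set of small cost. For this case we use a device of Zhu et al (2003). Attach to each vertex $i$ a copy $\bar i$ by an undirected edge of weight $\gamma$, and move the labels and the population to the copies. The new cost function is $F'(A\cup\bar A')=F(A)+\gamma|A\triangle A'|$, which is again submodular.

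**Corollary 3** *Let $(a,b)$ be admissible for $m+2$, with $b>0$, and let $\gamma=(m+2)/(32b)$. For every $Y$, the lexicographic ranking of the copies under $F'$ satisfies*

$$\mathbf E[R]\le\min_{A\subseteq V}\Big\{\frac{2048\,(a+bF(A))}{m^2}+96\,\mu(A\triangle Y)\Big\}.$$

**Proof** Suppose the copies of a set $T$, with $1\le r=|T|\le m+2$, are shattered at $F'$-cost $t$. If $t\ge\gamma r/8$, then $r^2\le8(m+2)t/\gamma=256\,bt$.

Otherwise every subset of $T$ is within Hamming distance $r/8$ of the trace on $T$ of a set with $F$-cost at most $t$. Writing $H$ for the binary entropy, there are then at least $2^{(1-H(1/8))r}>2^{H(1/16)r}$ such traces. By Sauer's lemma they shatter more than $r/16$ vertices, so $r^2\le256(a+bt)$.

Thus Theorem 5 applies to $F'$ with the pair $(256a,256b)$. For every $A$ we have $\mathbf E[k_U]\le F(A)+\gamma(m+2)\mu(A\triangle Y)$, and substitution gives the claim. □

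### 5.2 Real-Valued Labels

Now let $y\in[0,M]^V$. Let $\mathcal E:[0,M]^V\to[0,\infty)$ be a continuous energy satisfying

$$\mathcal E(f\wedge g)+\mathcal E(f\vee g)\le\mathcal E(f)+\mathcal E(g),$$

where $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. Examples are $\mathbf f^T\mathbf L\mathbf f$ for the Laplacians of Section 2 and, for $p\ge1$, the energies $\sum w(i,j)|f_i-f_j|^p$ and $\sum w(i,j)(f_i-f_j)_+^p$. The proof of Lemma 1, together with compactness, shows that $\mathcal E$ has a least minimizer on every box, and that this minimizer is nondecreasing in the endpoints of the box. Let $f_S^{\mathcal E}$ be the least minimizer among the functions that agree with $y$ on $S$.

A box $\prod_{x\in T}[l_x,l_x+\omega_x]$ is *shattered at energy $k$* if each of its corners is the restriction to $T$ of a function with energy at most $k$. Let $W_m(k)$ be the largest total width $\sum_x\omega_x$ of such a box with $|T|\le m$.

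**Theorem 6** *For all $\mu$ and $y$, with probability at least $1-\delta$,*

$$R(f_S^{\mathcal E})\le\frac{32\big(W_m(\mathcal E(y))+M\ln(2/\delta)\big)}m.$$

*Suppose also that $\mathcal E$ extends to an even convex function on $\mathbb R^V$ that is invariant under adding constants. Then every transductive algorithm has $\mathbf E[R]\ge(W_m(k)-M)/(16m)$ for some $\mu$ and some $y$ with $\mathcal E(y)\le k$, provided labelings of this energy exist.*

**Proof** Let $g_T$ be the least minimizer among the functions $g\le y$ that agree with $y$ on $T$. Define $h_T$ in the same way among the functions $h\ge y$. Then $g_S\le f_S^{\mathcal E}\le h_S$, and both $y-g_T$ and $h_T-y$ are nonincreasing in $T$.

Fix $T$ with $|T|\le m$, and write $g^x=g_{T\setminus\{x\}}$ for $x\in T$. For any $g\le y$, the function $g\vee g^x$ is feasible in the definition of $g^x$. Therefore

$$\mathcal E(g\wedge g^x)\le\mathcal E(g)+\mathcal E(g^x)-\mathcal E(g\vee g^x)\le\mathcal E(g).$$

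Starting from $g=y$, we find that $y\wedge\bigwedge_{x\in J}g^x$ has energy at most $\mathcal E(y)$ for every $J\subseteq T$. These functions realize all corners of the box $\prod_{x\in T}[g^x(x),y_x]$. Lemma 2 thus applies to $e(T,i)=(y_i-g_T(i))/M$ with $W=W_m(\mathcal E(y))/M$. The same holds for $h_T$, with $\wedge$ and $\vee$ exchanged. With probability at least $1-\delta$, then,

$$\sum_i\mu_i|f_S^{\mathcal E}(i)-y_i|\le\frac{16\big(W_m(\mathcal E(y))+M\ln(2/\delta)\big)}m.$$

If $f$ misorders or ties $i$ and $j$, then $|y_i-y_j|\le|f_i-y_i|+|f_j-y_j|$. So $R(f_S^{\mathcal E})$ is at most twice the left side, which proves the upper bound.

For the lower bound, take a box of total width $W_m(k)$ on a set $T$, and fix $z\in T$. Put $X=T\setminus\{z\}$. For $J\subseteq X$, let $v_J$ have energy at most $k$ and extend the corner that is high exactly on $J$. The labeling

$$y^J=\tfrac M2+\tfrac12(v_J-v_{X\setminus J})$$

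lies in $[0,M]^V$ and has energy at most $k$. It equals $M/2$ at $z$ and $M/2\pm\omega_x/2$ at $x\in X$, according to whether $x\in J$.

Choose $J$ uniformly. Put mass $1/(2m)$ on each $x\in X$ and the rest, which is at least $1/2$, on $z$. Each $x$ is unsampled with probability at least $1/2$. Its sign is then independent of the data, and the pair $\{x,z\}$ contributes at least $\omega_x/(8m)$ in expectation. Summing over $X$ and using $\omega_z\le M$ completes the proof. □

In particular, harmonic interpolation (Zhu et al, 2003) is a minimax optimal ranking method on every undirected graph, up to a constant factor and an additive $O(M/m)$. The lower bound also shows why the squaring in Theorem 1 needs two-valued labels. With two values, an uncertain vertex can be placed between the two classes. A heavy vertex with an intermediate label removes that option.

## 6 Discussion

We have shown that a single parametric minimum cut gives the best concave guarantee for bipartite ranking on every graph and at every confidence level. The algorithm uses no surrogate loss and no regularization parameter, and it treats directed graphs without symmetrizing them. The rate shows two differences between ranking and classification. The ranking error can be as small as the square of the classification error. Moreover, knowledge of the population improves the minimax dependence on confidence, also by a square.

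Our lower bounds fix the graph but take the worst population on it. For a particular population, such as the uniform one on a grid, other algorithms may do better. On directed graphs we prove optimality only among concave guarantees, so an algorithm that is told an exact bound on the cost may improve on (1). We have not tried to optimize the constants. It would be interesting to know how much of the quadratic confidence term survives under label noise.

## A Proof of Lemma 2

The argument combines a forward and a backward martingale bound, following Aden-Ali et al (2023).

**Proof** [of Lemma 2] Let $i_1,\dots,i_m$ be the draws, and let $S_t=\{i_1,\dots,i_t\}$. Put

$$Z_t=e(S_{t-1},i_t),\qquad q_t=\sum_i\mu_i\,e(S_{t-1},i).$$

Let $Z$ and $Q$ be the sums of $Z_t$ and $q_t$ over $m/2<t\le m$. By monotonicity, $Q\ge\frac m2\sum_i\mu_i\,e(S,i)$.

Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbf E[e^{-Z_t}\mid i_1,\dots,i_{t-1}]\le e^{-q_t/2}$. Hence

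$$\mathbf E[e^{Q/2-Z}]\le1.$$

Next let $\mathcal G_t$ be generated by the multiset of the first $t$ draws together with $i_{t+1},\dots,i_m$. The variables $Z_{t+1},\dots,Z_m$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the draw $i_t$ is a uniform element of the multiset. A repeated vertex gives $Z_t=0$, so the hypothesis yields $\mathbf E[Z_t\mid\mathcal G_t]\le W/t$. Since $e^z\le1+2z$ on $[0,1]$, we get $\mathbf E[e^{Z_t}\mid\mathcal G_t]\le e^{2W/t}$. Applying this in increasing order of $t$ gives

$$\mathbf E[e^Z]\le\exp\Big(2W\sum_{m/2<t\le m}\frac1t\Big)\le e^{2W}.$$

By the Cauchy–Schwarz inequality, $\mathbf E[e^{Q/4}]\le e^W$. Markov's inequality now gives $Q\le4(W+u)$ with probability at least $1-e^{-u}$. □

## B Proof of Theorem 3

We use the fractional form of a classical multiflow theorem.

**Theorem 7 (Lovász (1976); Cherkassky (1977))** *Let $T$ be a set of at least two vertices in an undirected graph with nonnegative capacities. For $x\in T$, let $\kappa(x)$ be the minimum capacity of a cut separating $x$ from $T\setminus\{x\}$. Then there is a flow on paths joining distinct vertices of $T$ that respects the capacities and has total value $\frac12\sum_{x\in T}\kappa(x)$.*

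The comparison between tree weights and multiway cuts below is similar to that of Saran and Vazirani (1995).

**Proof** [of Theorem 3] Fix $1\le j<\min(m,n)$. Deleting the $j$ lightest tree edges splits $V$ into parts $V_0,\dots,V_j$. Every edge of $G$ between different parts crosses the cut of a deleted tree edge. These edges therefore have total weight at most $\Lambda_j$. It follows that every union of parts has cost at most $\Lambda_j$, and that

$$\sum_{i=0}^jF(V_i)\le2\Lambda_j. \tag{7}$$

Choosing one vertex from each part shows that $d_m(\Lambda_j)\ge j+1$. Since $\Delta_m$ is nonnegative and concave, $\Delta_m(k)\ge j^2\min\{1,k/\Lambda_j\}$. This proves $\Delta_m(k)\ge\Gamma_m(k)$.

Conversely, let $T$ have $j+1$ vertices and be shattered at cost $t$. Take the flow of Theorem 7. A uniformly random subset of $T$ separates the ends of each flow path with probability $1/2$. Each subset extends to a cut of weight at most $t$, which every separated path must cross. Hence $\sum_{x\in T}\kappa(x)\le4t$.

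Order $T$ so that $\kappa(x_1)\le\dots\le\kappa(x_{j+1})$. For $i\le j$, any two of $x_1,\dots,x_{i+1}$ are separated by a cut of weight at most $\kappa(x_i)$. Deleting the tree edges of weight at most $\kappa(x_i)$ therefore leaves at least $i+1$ components, so $\lambda_i\le\kappa(x_i)$. Summing over $i$ gives $\Lambda_j\le4t$.

Write $\Gamma=\Gamma_m(k)$. If $d_m(t)=j+1\ge2$, then $j^2\le\Gamma\max\{1,\Lambda_j/k\}\le\Gamma(1+4t/k)$. Since $(j+1)^2\le1+3j^2$, we obtain, for all $t\ge0$,

$$d_m(t)^2\le1+3\Gamma+12\,\Gamma\,t/k.$$

Thus $\Delta_m(k)\le1+15\Gamma$.

For the last statement, let $j$ attain the maximum in the definition of $\Gamma$. Then $j\ge2$, since $\Gamma>1$. Let $r=\lceil(j+1)/2\rceil$, so that $2\le r\le j$. By (7), there are $r$ parts each of cost at most

$$\theta=\frac{4\Lambda_j}{j+1}\le4\lambda_{n-1}\le k.$$

Let $X$ contain one vertex from each of these parts, and let $z$ lie in another part. Put $\ell=\min\{\lfloor r/2\rfloor,\lfloor k/\theta\rfloor\}\ge1$, reading $k/0$ as $\infty$. Any union of $\ell$ of the $r$ parts has cost at most $k$. Moreover, $\ell\ge\frac j8\min\{1,k/\Lambda_j\}$ and $r-\ell\ge j/4$, so $\ell(r-\ell)\ge\Gamma/32$. Lemma 6 now gives $\mathbf E[R]\ge\Gamma/(512m^2)$ for one of these unions. □
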